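\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{s}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Dose conservation and the devil's staircase in periodically driven
spiking models: a sharp criterion and steps of irrational height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-dimensional integrate-and-fire cells with decreasing drift and
a subthreshold equilibrium, driven by square waves whose period $T$ varies at
constant average input. Granados and Krupa obtained a devil's staircase for the
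firing-number (spikes per period) when the duty cycle is fixed. We determine
how far this extends to other smooth laws $\Delta(T)$ for the pulse duration.
If $\beta_*(\Delta/T)\le T\Delta'/\Delta\le1$, for an explicit function
$\beta_*$, the firing-number of every cell is non-decreasing, and rational
outside a set of Hausdorff dimension zero. Both bounds are sharp: across any
period at which one fails, the firing-number of some smooth cell decreases. If
also $\Delta'\ne1$ there, then there are cells of any finite smoothness with a
constant irrational firing-number on a whole interval of periods. For pulses of
fixed duration, the transition occurs at duty cycle exactly $1/2$.
\end{abstract}

\section{Introduction}
This work concerns the frequency response of integrate-and-fire cells under
dose conservation, the constraint that the time average of a pulsatile stimulus
stays fixed while its period $T$ varies. Granados and Krupa~\cite{GK} single out
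two ways of meeting it. In \emph{width correction} the pulse is stretched in
proportion to $T$. In \emph{amplitude correction} it keeps its duration and
grows in height. For the first they show, building on~\cite{GKC}, that the
bifurcation curves move monotonically with $T$. The firing-number then climbs a
devil's staircase wherever the stroboscopic map contracts
\cite[Lemma~3.1, Corollary~3.2]{GK}. For the second they give simulations and
the low frequency limit of a linear cell \cite[\S4.3]{GK}. They also point out
that duration and height may be varied together. We ask for which of all these
protocols the staircase survives.

Mathematically, this is a question on families of discontinuous circle maps.
Their rotation theory is classical~\cite{KHR,RT}; see~\cite{GAK} for a survey.
Irrational rotation numbers are known to be very rare in monotone
families~\cite{V}. For contracted rotations they occur on a parameter set of
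Hausdorff dimension zero~\cite{LN}, and in fact of logarithmic dimension
two~\cite{JO1,JO2}. Typical periodicity is also known for more general
piecewise contractions~\cite{NPR,G,GP}. In these results the parameter
translates the map or displaces its discontinuities, or else a monotonicity or
non-degeneracy hypothesis is imposed. Along a protocol, the validity of such a
hypothesis is the whole difficulty. A longer period delivers more per pulse,
but a longer pause lets more leak away.

Our main result is an explicit inequality on the pulse duration which is
necessary and sufficient for the firing-number of every cell in the class
of~\cite{GK} to be non-decreasing. Under it, the periods without locking form a
set of dimension zero. Where it fails, and the pause is not stationary, we
construct cells of any finite smoothness which have no periodic orbit for a
whole interval of periods. Amplitude correction satisfies the inequality
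precisely when the duty cycle is at most $1/2$.

Section~\ref{sec:model} contains the definitions and the list of results. The
criterion and its sharpness are proved in~\S\ref{sec:bif}.
In~\S\ref{sec:examples} we specialize to amplitude correction, where we also
decide when an optimal frequency exists, and to the linear cell.

\section{Model, protocols and statement of results}\label{sec:model}
We study the system
\begin{equation}\label{eq:system}
\dot x=f(x)+I(t),\qquad x=\theta\longrightarrow x=0,
\end{equation}
in which each reset is called a spike. A \emph{cell} is a threshold $\theta>0$
together with a function $f\in C^1[0,\theta]$ satisfying the hypotheses
of~\cite{GK}:
\begin{enumerate}[H.1]
\item $f(\bx)=0$ for some $\bx\in(0,\theta)$;
\item $f'<0$ on $[0,\theta]$.
\end{enumerate}
The input is $T$-periodic. Each period consists of a \emph{pause} of length
$v=T-\Delta$, where $I=0$, followed by a \emph{pulse} of length $\Delta$, where
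$I=A$. The duty cycle is $d=\Delta/T$ and the dose is $Q=Ad$.

Let $N_n(T,x)$ be the number of spikes in $(0,nT]$ of the solution starting at
$x\in[0,\theta)$. The \emph{firing-number} and the \emph{firing-rate} are
\[
\eta(T)=\lim_{n\to\infty}\frac{N_n(T,x)}{n},\qquad r(T)=\frac{\eta(T)}{T}.
\]
The limit exists and is independent of $x$ (Lemma~\ref{lem:basic}). In
particular, the stroboscopic (time-$T$) map has no periodic orbit when $\eta$
is irrational.

\begin{definition}
A protocol is a dose $Q>0$ and a $C^\infty$ function $\Delta(T)\in(0,T)$ on an
open interval of periods. Its amplitude is $A=QT/\Delta$ and its exponent is
$\beta=T\Delta'/\Delta$. It is admissible at $T$ if
\begin{equation}\label{eq:adm}
\beta_*(d)\le\beta\le1,\qquad
\beta_*(d)=\begin{cases}
0,&d\le1/2,\\[1mm]
\left(\dfrac{\sqrt{2d}-1}{\sqrt2-\sqrt d}\right)^{2},&d>1/2.
\end{cases}
\end{equation}
\end{definition}
Width correction has $\beta=1$ and amplitude correction has $\beta=0$. Our
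results are the following.
\begin{enumerate}
\item On an interval where the protocol is admissible, $\eta$ is non-decreasing
for every cell. It is locally constant and rational outside a set of Hausdorff
dimension zero (Proposition~\ref{prop:staircase}).
\item If the protocol is not admissible at $T_0$, some $C^\infty$ cell has
$\eta>1$ just before $T_0$ and $\eta\le1$ just after
(Proposition~\ref{prop:reversal}).
\item If moreover $\Delta'(T_0)\ne1$, there are cells of any finite smoothness
for which $\eta$ is an irrational constant near $T_0$
(Proposition~\ref{prop:plateau}).
\item Under amplitude correction, the first statement applies on
$[2\Delta,\infty)$ and the other two at every $T_0\in(\Delta,2\Delta)$. The
firing-rate has a global maximum on $[\Delta,\infty)$ if and only if
$\theta\bx+\Delta\int_0^\theta f>0$ (Proposition~\ref{prop:optimum}).
\end{enumerate}

\section{Bifurcation analysis}\label{sec:bif}
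\subsection{The stroboscopic map in the phase of the pulse}
No spike is possible when $A\le Q_c:=-f(\theta)$. For $A>Q_c$ we use the usual
phase of an integrate-and-fire oscillator (as in~\cite{MS}),
\[
s=\sigma(x)=\int_0^x\frac{\mathrm{d}y}{f(y)+A},\qquad
\delta=\sigma(\theta),\qquad \bs=\sigma(\bx).
\]
Then $\dot s=1$ during pulses. During pauses
\[
\dot s=g(s):=\frac{f(x)}{f(x)+A},\qquad g<1,\quad g'<0,\quad g(\bs)=0.
\]
Hence a pause acts by a map $\Phi:[0,\delta]\to(0,\delta)$ which fixes $\bs$
and satisfies $0<\Phi'<1$. The stroboscopic map lifts to the increasing map
\[
F(s+j\delta)=\Phi(s)+\Delta+j\delta,\qquad s\in[0,\delta),\ j\in\mathbb Z,
\]
and $N_n(T,x)=\lfloor F^n(\sigma(x))/\delta\rfloor$. If any spike occurs, then
\begin{equation}\label{eq:spiking}
A>Q_c\quad\text{and}\quad\Phi(\delta)+\Delta>\delta.
\end{equation}
The next lemma is standard rotation theory~\cite{RT}.

\begin{lemma}\label{lem:basic}
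The firing-number exists, does not depend on $x$, and satisfies
$N_n(T,0)\le n\eta\le N_n(T,0)+1$. Along any protocol, $N_n(\cdot,x)$ and
$\eta$ are upper semicontinuous.
\end{lemma}
\begin{proof}
Write $N_n=N_n(T,0)$. Monotonicity of $F$ gives $N_n\le N_n(T,x)\le N_n+1$ and
$N_n+N_j\le N_{n+j}\le N_n+N_j+1$. The first assertion follows by
subadditivity.

Now lift $x$ by adding $\theta$ at each spike. Where $A>Q_c$, the pulse acts by
an increasing map which is jointly continuous in the state and in $T$. So does
the pause, except for upward jumps at $\theta\mathbb Z$, where it takes the
upper value. Compositions of these maps are upper semicontinuous, and so are
the spike counts. Where $A\le Q_c$, the solution stays away from $\theta$ for
$n$ periods, so $N_n(\cdot,x)$ vanishes nearby. Finally,
$\eta=\inf_n(N_n+1)/n$.
\end{proof}

\subsection{Bifurcation scenario along admissible protocols}
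Put $\alpha=A'/A=(1-\beta)/T$. Dose conservation gives
\begin{equation}\label{eq:dose}
\Delta'+\alpha\Delta=\Delta/T,\qquad v'-\alpha\Delta=v/T.
\end{equation}
We will use the polynomials
\[
P_j(\gamma)=\Delta'-v'\gamma+j\,\alpha v\gamma(1+\gamma),\qquad j=1,2.
\]
By~\eqref{eq:dose},
\begin{equation}\label{eq:P1}
P_1(\gamma)=(\Delta-v\gamma)\bigl(1/T-\alpha(1+\gamma)\bigr).
\end{equation}
The second polynomial encodes admissibility.

\begin{lemma}\label{lem:algebra}
If the protocol is admissible at $T$, then $\alpha,\Delta',v'\ge0$ and
$P_2\ge0$ on $[0,\Delta/v]$. Otherwise there is $\gamma\in(0,\Delta/(2v))$ with
$\alpha P_2(\gamma)<0$.
\end{lemma}
\begin{proof}
We have $\Delta'=\beta d$, $v'=1-\beta d$ and
\[
P_2(\gamma)=p+(p+q-1)\gamma+q\gamma^2,\qquad p=\beta d,\quad q=2(1-\beta)(1-d).
\]
For fixed $d$ and $\gamma$ this is affine in $\beta$. At $\beta=1$ it equals
$d-(1-d)\gamma$, which is positive for $\gamma<\Delta/v$.

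Take $\beta=\beta_*$. If $d\le1/2$, then $P_2=(1-2d)\gamma+2(1-d)\gamma^2$,
which vanishes at $\gamma_0=0$. If $d>1/2$, then
$1-\beta_*=(1-d)/(\sqrt2-\sqrt d)^2$ and $\sqrt p+\sqrt q=1$. Hence
$P_2=(\sqrt p-\gamma\sqrt q)^2$, which vanishes at
$\gamma_0=(1-1/\sqrt{2d})\Delta/v$. In both cases $\beta_*<1$, $P_2\ge0$ on
$[0,\infty)$, and $0\le\gamma_0<\Delta/(2v)$.

Interpolation in $\beta$ gives the first claim. If $\beta<\beta_*$,
extrapolation gives $P_2(\gamma_0)<0<\alpha$. If $\beta>1$, then
$P_2(0)>0>\alpha$. In either case a slightly larger $\gamma$ is as required.
\end{proof}

To prove monotonicity we check the direction in which an orbit moves with $T$
only when it meets the discontinuity. This strategy is familiar from the
monotonicity of kneading sequences~\cite{Ts}.

Assume~\eqref{eq:spiking}. A \emph{segment} consists of $x_0\in[0,\theta)$ and
integers $\nu_1,\dots,\nu_n\ge0$, $n\ge1$, such that the phases
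\[
b_0=\sigma(x_0),\qquad a_k=\Phi(b_{k-1}),\qquad b_k=a_k+\Delta-\nu_k\delta
\]
lie in $[0,\delta]$. The $k$th pulse starts at $a_k$, contains $\nu_k$ resets
and ends at $b_k$. True orbits are the segments with all $b_k<\delta$. The value
$b_k=\delta$ means that the threshold is touched without a reset.

Keep $x_0$ and the $\nu_k$ fixed, and extend $f$ slightly beyond $[0,\theta]$.
Then $x_k=\sigma^{-1}(b_k)$ and $y_k=\sigma^{-1}(a_k)$ are $C^1$ functions of
$T$. Let $p_k=x_k'/(f(x_k)+A)$. Differentiating the flow of the pause gives
\[
\frac{y_k'}{f(y_k)+A}=\Phi'(b_{k-1})p_{k-1}+v'g(a_k).
\]
Next we differentiate $\sigma(x_k)-\sigma(y_k)+\nu_k\delta=\Delta$ and use
$A\dd x/(f+A)^2=(1-g)\dd s$. With $g$ extended $\delta$-periodically, we obtain
$p_0=0$ and
\begin{equation}\label{eq:rec}
p_k=\Phi'(b_{k-1})p_{k-1}+w_k,\qquad
w_k=\Delta'+v'g(a_k)+\alpha\int_{a_k}^{a_k+\Delta}(1-g)\dd s.
\end{equation}

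For $b\in(\bs,\delta]$ let $\gamma(b)=-g(\Phi(b))>0$, an increasing function of
$b$. It is the final, and smallest, speed of a pause started at $b$. Therefore
\begin{equation}\label{eq:retreat}
b-\Phi(b)>v\gamma(b),\qquad 1-g\ge1+\gamma(b)\ \text{ on }[\Phi(b),b].
\end{equation}
Set $\gamma_*=\gamma(\delta)$ and $\ell=\delta-\Phi(\delta)-v\gamma_*>0$.
By~\eqref{eq:spiking}, $\Delta-v\gamma_*>\ell$.

\begin{lemma}\label{lem:trans}
Let the protocol be admissible at $T$ and assume~\eqref{eq:spiking}. Every
segment with $b_n>\bs$ satisfies
\[
p_n\ge\frac{\ell}{T}-\bigl|P_1(\gamma(b_n))-P_1(\gamma_*)\bigr|.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:rec}, $p_n=\sum H_kw_k$ with $0<H_1\le\dots\le H_n=1$. Thus $p_n$
is a convex combination of the tails $w_j+\dots+w_n$, and it suffices to bound
each tail. We assign the amount $\Delta'+v'g(a_k)$ to the $k$th pause, and the
non-negative density $\alpha(1-g)\dd s$ to the pulses. The \emph{total} of a
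piece of the segment is the sum of what is assigned to it. A pause which starts
in $[0,\bs]$ has non-negative total.

\emph{(a) Periods without reset.} If $\nu_k=0$, then~\eqref{eq:dose} gives
\begin{equation}\label{eq:free}
w_k=\frac{\Delta+vg(a_k)}{T}+\alpha\int_{a_k}^{b_k}\bigl(g(a_k)-g(s)\bigr)\dd s
\ \ge\ \frac{\ell}{T}.
\end{equation}
Suppose also that $b_{k-1}>\bs$. As $\Phi(s)-s$ decreases, \eqref{eq:spiking}
implies $b_k>b_{k-1}$. Put $\gamma_1=\gamma(b_{k-1})$ and
$\gamma_2=\gamma(b_k)$, so that $0<\gamma_1<\gamma_2<\Delta/v$. We claim that
\begin{equation}\label{eq:tele}
w_k\ge P_1(\gamma_1)-P_1(\gamma_2).
\end{equation}
Keep only the part $[\Phi(b_k),b_k]$ of the integral in~\eqref{eq:free} and
use~\eqref{eq:retreat}. It remains to show that
\[
\frac{\Delta-v\gamma_1}{T}+\alpha v\gamma_2(\gamma_2-\gamma_1)
+P_1(\gamma_2)-P_1(\gamma_1)\ge0.
\]
For fixed $z=\gamma_2-\gamma_1$, the left side is affine in
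$\gamma_1\in[0,\Delta/v-z]$. At $\gamma_1=0$ it equals
$P_2(z)+\alpha(\Delta-vz)$. At $\gamma_2=\Delta/v$ it equals
$\alpha vz(1+\gamma_1)+\alpha\Delta z$, by~\eqref{eq:P1}. Both values are
non-negative by Lemma~\ref{lem:algebra}, which proves~\eqref{eq:tele}.

\emph{(b) From a reset to the end of a pulse.} Consider such a piece, containing
no other reset and ending at the phase $b$. Its total is non-negative
by~\eqref{eq:free}. If $b>\bs$, the total is also at least $-P_1(\gamma(b))$.

Indeed, let $\hat b$ be the first phase above $\bs$ at which a pulse of the
piece ends, and let $\hat\gamma=\gamma(\hat b)$. All earlier pauses of the piece
start in $[0,\bs]$, and the pulse ending at $\hat b$ covers $[\bs,\hat b]$.
By~\eqref{eq:retreat}, the total up to that moment is at least
\[
\alpha v\hat\gamma(1+\hat\gamma)=P_2(\hat\gamma)-P_1(\hat\gamma)
\ge-P_1(\hat\gamma).
\]
Adding~\eqref{eq:tele} over the remaining periods gives the bound.

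\emph{(c) A pause followed by a climb to a reset.} Consider a pause starting at
$b$, together with the part $[\Phi(b),\delta]$ of the next pulse. The total is
non-negative if $b\le\bs$, and at least $P_1(\gamma(b))$ if $b>\bs$,
by~\eqref{eq:retreat}. Since $\Phi(b)\le\Phi(\delta)$, it is in both cases at
least
\begin{equation}\label{eq:first}
\Delta'-v'\gamma_*+\alpha(1+\gamma_*)(\delta-\Phi(\delta))
=P_1(\gamma_*)+\alpha(1+\gamma_*)\ell.
\end{equation}

\emph{(d) Conclusion.} A piece between consecutive resets has non-negative
total. This is clear if it contains no pause. Otherwise we cut it at the start
of its last pause and add (b) and (c).

A tail without resets is at least $\ell/T$ by~\eqref{eq:free}. In any other
tail, the part up to the first reset is bounded below by~\eqref{eq:first}, by
(a) and (c). The part after the last reset is at least
$\max\{0,-P_1(\gamma(b_n))\}$, by (b). So the tail is at least
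\[
\max\{P_1(\gamma_*),0\}+\alpha(1+\gamma_*)\ell
-\bigl|P_1(\gamma(b_n))-P_1(\gamma_*)\bigr|.
\]
By~\eqref{eq:P1} and $\Delta-v\gamma_*>\ell$, the maximum is at least
$\ell\,(1/T-\alpha(1+\gamma_*))$.
\end{proof}

\begin{proposition}\label{prop:staircase}
Let the protocol be admissible at every point of an interval $J$, and take any
cell. Then all the functions $N_n(\cdot,x)$, and hence $\eta$, are
non-decreasing on $J$. Outside a subset of $J$ of Hausdorff dimension zero,
$\eta$ is locally constant and rational.
\end{proposition}
\begin{proof}
We first show that $N_n(\cdot,x)$ is constant immediately to the right of any
$T_0\in J$. If $N_n(T_0,x)=0$, this follows from upper semicontinuity. Otherwise
\eqref{eq:spiking} holds. We continue the true orbit at $T_0$ with its $\nu_k$
fixed; it stays a true orbit as long as all $x_k(T)\in[0,\theta)$. Only indices
$k\ge1$ with $b_k=0$ at $T_0$ need attention. For such $k$ we have $\nu_k\ge1$.
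Truncating at $k$ and lowering $\nu_k$ by one gives a segment which ends at
$\delta$ and, by~\eqref{eq:rec}, has the same $p_k$. Lemma~\ref{lem:trans} gives
$x_k'(T_0)>0$, as needed.

An upper semicontinuous function which is locally constant to the right is
non-decreasing. This proves the first assertion.

For the second we use a covering argument of a known type (compare~\cite{G}).
The set $\{\eta>0\}$ is an interval. Let $K$ be a compact subinterval of it, and
let $\Phi'\le\lambda<1$ for $T\in K$. From now on $x_j$ and $b_j$ denote the
true orbit of $x_0=0$.

Let $R=F\bmod\delta$ and $X_n=R^n([0,\delta))$, so that $R(X_n)\subset X_n$. By
induction, $X_n$ is a finite union of intervals of length at most
$\lambda^n\delta$ with left endpoints among $b_0,\dots,b_n$. Indeed, when an
image is cut at the threshold, the new piece starts at $b_0=0$. Suppose that
$\delta-b_j>\lambda^n\delta$ for all $j\le n$. Then $X_n$ stays away from
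$\delta$, so none of its components has its image cut. Each of these finitely
many components is mapped into a single one, with a fixed number of spikes.
Hence $\eta$ is rational.

So there is $C$ such that, if $T\in K$ and $\eta(T)$ is irrational, then for
every $n$ some $j\le n$ satisfies $x_j(T)\ge\theta-C\lambda^n$. The functions
$N_j(\cdot,0)$ are monotone and $O(j)$ on $K$. Thus $K$ splits into $O(n^2)$
intervals on which $\nu_1,\dots,\nu_n$ are constant. By Lemma~\ref{lem:trans}
and compactness, there is $c>0$, independent of $j$ and $n$, such that
$x_j'\ge c$ on these intervals whenever $x_j\ge\theta-c$. For large $n$, the set
$\{x_j\ge\theta-C\lambda^n\}$ therefore meets each of them in an interval of
length at most $C\lambda^n/c$.

The periods in $K$ with irrational $\eta$ are thus covered by $O(n^3)$ intervals
of length $O(\lambda^n)$, and have dimension zero. The rational level sets are
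intervals, and their endpoints form a countable set.
\end{proof}

\begin{remark}
Width correction is admissible at every period. In particular, the periods at
which the stroboscopic map expands in the coordinate $x$, set aside in
\cite[Remark~3.5]{GK}, are no exception to the staircase.
\end{remark}

\subsection{Reversed steps along non-admissible protocols}
The counterexamples are built at the border collision where the orbit with one
spike per period touches the threshold a second time. Define
\[
\Gamma(T)=\Phi(\delta)+\Delta-2\delta.
\]
We have $F(s)-s\ge\delta+\Gamma$ for all $s$, and $F<2\delta+\Gamma$ on
$[0,\delta)$. Therefore
\begin{equation}\label{eq:edge}
\Gamma>0\ \Longrightarrow\ \eta\ge1+\Gamma/\delta,\qquad\qquad
\Gamma\le0\ \Longrightarrow\ \eta\le1.
\end{equation}
The colliding orbit climbs through $[\Phi(\delta),\delta]$ twice per period,
which explains the factor $2$ in $P_2$.

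It is convenient to describe cells by the leak $z=-f(x)$. Given $z_-<0<z_+$ and
a positive $\mu\in C^\infty[z_-,z_+]$, the formulas
\[
\theta=\int_{z_-}^{z_+}\mu,\qquad f\Bigl(\int_{z_-}^z\mu\Bigr)=-z
\]
define a $C^\infty$ cell. System~\eqref{eq:system} becomes
$\mu(z)\dot z=I(t)-z$, so travel times are linear in $\mu$.

\begin{lemma}\label{lem:jets}
Suppose that the protocol is not admissible at $T_0$. Let $m\ge1$, and if
$m\ge2$ assume $\Delta'(T_0)\ne1$. Then there are $z_-<0<z_+<A(T_0)$ and smooth
positive densities $\mu_\tau$ on $[z_-,z_+]$, affine in a small parameter
$\tau=(\tau_0,\dots,\tau_m)$, for which
\[
\Gamma^{(j)}(T_0)=\tau_j,\qquad 0\le j\le m.
\]
\end{lemma}
\begin{proof}
Let $\zeta(T)$ be the leak at the end of a pause started at the threshold, and
define $M_j(T)$ as follows:
\begin{equation}\label{eq:moments}
\int_\zeta^{z_+}\frac{\mu\dd z}{z}=v,\qquad
M_j=\left(\int_{z_-}^{z_+}+\int_\zeta^{z_+}\right)\frac{\mu\dd z}{(A-z)^j}.
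\end{equation}
Then $\zeta'=-v'\zeta/\mu(\zeta)$ and $M_j'=-jA'M_{j+1}+v'\zeta(A-\zeta)^{-j}$.
Hence
\begin{gather*}
\Gamma=\Delta-M_1,\qquad
\Gamma'=\Delta'+A'M_2-\frac{v'\zeta}{A-\zeta},\\
\Gamma''=E-2(A')^2M_3+\frac{(v')^2A\zeta}{(A-\zeta)^2\mu(\zeta)},
\end{gather*}
where $E$ depends only on $T$, $\zeta$ and $M_2$. In general $\Gamma^{(j)}$ is
the sum of two terms. The first is a linear combination of $M_1,\dots,M_{j+1}$
with coefficients given by the protocol, the last one being $-j!(-A')^j$. The
second is a function of $T$, $\zeta$ and $\mu(\zeta),\dots,\mu^{(j-2)}(\zeta)$.
For $j\ge3$ it is affine in $\mu^{(j-2)}(\zeta)$, with non-zero coefficient when
$v'\ne0$.

From now on $T=T_0$. Take $\gamma$ from Lemma~\ref{lem:algebra}, and note that
$A'\ne0$. We want $\zeta=\zeta_0:=A\gamma/(1+\gamma)$. The conditions
$\Gamma=\Gamma'=0$ then read
\begin{equation}\label{eq:targets}
M_1=\Delta,\qquad AM_2=S:=2v\gamma(1+\gamma)-P_2(\gamma)/\alpha.
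\end{equation}
By the choice of $\gamma$, we have $\Delta>2v\gamma$ and
$S>2v\gamma(1+\gamma)$.

We first meet these conditions with three point masses. In the variable
$u=A/(A-z)$, place them at $0<u_0<1$ and $1+\gamma<u_1<u_2$, and let $c_i$ be
their contributions to $M_1$. The first equation of~\eqref{eq:moments} and the
equations~\eqref{eq:targets} become
\[
\frac{c_1}{u_1-1}+\frac{c_2}{u_2-1}=2v,\qquad
\sum c_i=\Delta,\qquad \sum u_ic_i=S.
\]
Take $(c_1,c_0,u_2c_2)$ as unknowns. As $u_2\to\infty$, the system tends to a
non-singular triangular one, with solution
\[
c_1=2v(u_1-1),\qquad c_0=\Delta-c_1,\qquad u_2c_2=S-u_1c_1-u_0c_0.
\]
These numbers are positive if $u_1$ is close to $1+\gamma$ and $u_0$ is small.
Moreover $A^2M_3\ge u_2^2c_2\to\infty$, so we may arrange that $2(A')^2M_3>E$.

Choose $[z_-,z_+]\subset(-\infty,A)$ with the three points in its interior.
Replace the masses by narrow smooth bumps, add a small positive constant, and
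solve the slightly perturbed linear system again. This gives a smooth positive
$\mu$ with $\zeta=\zeta_0$, $\Gamma=\Gamma'=0$ and $2(A')^2M_3>E$.

Fix a compact interval $Z\subset(\zeta_0,z_+)$. The functions $1/z$ and
$(A-z)^{-j}$, $1\le j\le m+1$, are linearly independent on $Z$. So there are
smooth functions supported in $Z$ which, when added to $\mu$, change
$\int_{\zeta_0}^{z_+}\mu/z$ and $M_1,\dots,M_{m+1}$ (taken with
$\zeta=\zeta_0$) one at a time. We can give $\mu$ any finite jet at $\zeta_0$
with $\mu(\zeta_0)>0$, by a local change which keeps it positive and is
arbitrarily small in $L^1$. A small correction in $Z$ then restores all these
integrals.

If $m\ge2$, we use this freedom to choose $\mu(\zeta_0)>0$ so that $\Gamma''=0$,
and then successively $\mu^{(j-2)}(\zeta_0)$ so that $\Gamma^{(j)}=0$ for
$3\le j\le m$. Finally we vary $M_1,\dots,M_{m+1}$ by perturbations in $Z$ which
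keep $\zeta=\zeta_0$. This changes $(\Gamma,\dots,\Gamma^{(m)})$ by an
invertible triangular linear map, and a linear change of parameters gives
$\mu_\tau$.
\end{proof}

\begin{proposition}\label{prop:reversal}
If the protocol is not admissible at $T_0$, there is a $C^\infty$ cell such that
$\eta(T_1)>1\ge\eta(T_2)$ for all $T_1<T_0\le T_2$ close to $T_0$.
\end{proposition}
\begin{proof}
Take $m=1$, $\tau_0=0$ and $\tau_1<0$ in Lemma~\ref{lem:jets}, and
use~\eqref{eq:edge}.
\end{proof}

The loss of monotonicity is robust, since the inequalities
$\Gamma(T_1)>0>\Gamma(T_2)$ persist for nearby cells.

\subsection{Steps of irrational height}
We now modify the cell so that the protocol runs inside the set of stimuli with
a given irrational firing-number.

\begin{proposition}\label{prop:plateau}
Suppose that the protocol is not admissible at $T_0$ and that
$\Delta'(T_0)\ne1$. Let $m\ge2$. For every irrational $\rho>1$ close enough to
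$1$ there is a cell of class $C^{m-1}$ such that
\[
N_n(T,0)=\lfloor n\rho\rfloor\quad(n\ge1),\qquad\eta(T)=\rho,
\]
for all $T$ in a neighbourhood of $T_0$.
\end{proposition}
\begin{proof}
Let $(f_\tau,\theta_\tau)$ be the cells of Lemma~\ref{lem:jets}, extended
smoothly a little beyond their domains. They have the same $\bx$. For $\tau=0$
and $T=T_0$, let $y^0$ be the end of a pause started at the threshold. Fix a
compact interval $U\subset(\bx,\theta_0)$ with $y^0$ in its interior. We look
for a cell
\[
f=f_\tau+\psi,\qquad\theta=\theta_\tau,\qquad\operatorname{supp}\psi\subset U.
\]
Throughout, $|T-T_0|$, $|\tau|$ and $\|\psi\|_{C^{m-1}}$ are bounded by a fixed
small number. In particular H.1--H.2 hold and $A>Q_c$.

\emph{Step 1: an equation which implies $\eta=\rho$.} We have
$0<\Phi'\le\lambda<1$ on a fixed compact neighbourhood of all the intervals
$[0,\delta]$. Let $\pi$ be a fixed smooth map of $\RR$ into that neighbourhood,
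with $0<\pi'\le1$, which is the identity on all these intervals. Put
$\tPhi=\Phi\circ\pi$.

We use a nonlinear version of the conjugating function of contracted rotations
(see~\cite{LN,JO1}). Consider the non-decreasing functions $h$ on $[0,1)$ with
$h\le h(0)+\delta$, and the equation
\begin{equation}\label{eq:hull}
h(\xi)=\tPhi\bigl(h(\{\xi-\rho\})\bigr)+\Delta+\delta\lfloor\xi-\rho\rfloor,
\end{equation}
where $\{\cdot\}$ is the fractional part. For such $h$, the right side is
non-decreasing on all of $\RR$, and it grows by $\delta$ when $\xi$ grows by
$1$. It therefore defines a contraction of this class in the uniform norm. Let
$h$ be the fixed point and put $G(T)=h(0)$.

Suppose that $G(T)=0$. Then $0\le h\le\delta$, and $\tPhi=\Phi$ on the range of
$h$. If $h$ took the value $\delta$, it would be constant on an open arc. As
$\Phi$ is injective modulo $\delta$, equation~\eqref{eq:hull} would make it
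constant on each backward rotate of that arc. These rotates cover the circle, so
$h\equiv\delta$, contradicting $h(0)=0$. Thus $h<\delta$, and
$F^n(0)=h(\{n\rho\})+\delta\lfloor n\rho\rfloor$. It is therefore enough to make
$G$ vanish near $T_0$.

\emph{Step 2: dependence on the data.} In this proof we number the orbit
backwards, $b_k=h(\{-k\rho\})$. Then $G=b_0$ and
\begin{equation}\label{eq:back}
b_{k-1}=\tPhi(b_k)+\Delta-\nu_k\delta,\qquad k\ge1,
\end{equation}
where $\nu_k=\lceil k\rho\rceil-\lceil(k-1)\rho\rceil$. Let
$x_k=\sigma^{-1}(\pi(b_k))$ and $y_k=\sigma^{-1}(\tPhi(b_k))$ be the start and
the end of the corresponding pause.

The function $\sigma$ is $C^m$ in $(T,x)$. So is the pause map $x\mapsto y$: it
does not involve $\psi$ for $x<\min U$, and for $x>\bx$ it is defined by
$\int_x^y1/f=v$. Both depend continuously, in $C^m$, on $\tau$ and on
$\psi\in C^{m-1}$.

For any sequence $\nu\in\{1,2\}^{\mathbb N}$, equation~\eqref{eq:back} is a
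uniform contraction on bounded sequences. It has a unique bounded solution,
which is $C^m$ in $T$. Differentiating it $j$ times expresses
$b_{k-1}^{(j)}-\tPhi'(b_k)b_k^{(j)}$ through lower derivatives of $b_k$, so
$b_k^{(j)}$ is a geometrically convergent series. By induction on $j$, the
functions $b_k,x_k,y_k$ are bounded in $C^m$, uniformly in $k,\tau,\psi,\nu$.
Each of them depends continuously in $C^m$ on $(\tau,\psi,\nu)$, with the
product topology for $\nu$. The contraction also shows that adding $\psi$
changes their values by $O(\|\psi\|_{C^0})$.

Now let $\psi$ be smooth, and differentiate $m+1$ times the relations
\[
\sigma(x_k)=\pi(b_k),\qquad\int_{x_k}^{y_k}\frac{\mathrm{d}x}{f}=v,\qquad
b_{k-1}=\sigma(y_k)+\Delta-\nu_k\delta.
\]
(If $x_k<\min U$, use the smooth pause map in place of the second relation.) The
only terms not covered by the preceding bounds contain either an $(m+1)$th
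derivative of a point, or $\psi^{(m)}$. Eliminating $x_k^{(m+1)}$ and
$y_k^{(m+1)}$ gives
\begin{align*}
b_{k-1}^{(m+1)}={}&\tPhi'(b_k)\,b_k^{(m+1)}
+(y_k')^{m+1}\,(\omega\psi^{(m)})(y_k)\\
&-\Phi'(\pi(b_k))\,(x_k')^{m+1}\,(\omega\psi^{(m)})(x_k)+O(1).
\end{align*}
Here $\omega=A/\bigl(f(f+A)^2\bigr)$ is bounded on $U$, and
$\omega\psi^{(m)}$ is zero outside $U$. Summing over $k$,
\begin{multline}\label{eq:top}
\bigl|G^{(m+1)}-(y_1')^{m+1}(\omega\psi^{(m)})(y_1)\bigr|\\
\le C_0\Bigl(1+\sum_{k\ge2}\lambda^k|\psi^{(m)}(y_k)|
+\sum_{k\ge1}\lambda^k|\psi^{(m)}(x_k)|\Bigr),
\end{multline}
with $C_0$ independent of $T,\tau,\psi,\nu$.

\emph{Step 3: the limit $\rho\downarrow1$.} In this step $\psi=0$. If
$1<\rho<1+1/L$, then $\nu_1=2$ and $\nu_2=\dots=\nu_L=1$. So $\nu$ tends to
$\nu^*=(2,1,1,\dots)$. Let $b_*$ be the fixed point of
$B(s)=\tPhi(s)+\Delta-\delta$. For $\nu^*$ we have $b_k=b_*$ when $k\ge1$, and
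$b_0=G_*:=b_*-\delta$. From
\[
G_*=\Gamma+\tPhi(\delta+G_*)-\tPhi(\delta)
\]
we see that $G_*$ is $\Gamma$ times a smooth positive function of $(\tau,T)$.

Write $\mathcal JG=(G(T_0),\dots,G^{(m)}(T_0))$. By Lemma~\ref{lem:jets},
$\mathcal JG_*=D\tau+O(|\tau|^2)$ with $D$ invertible. Also, at $\tau=0$,
$T=T_0$, $\nu=\nu^*$, we have $x_k=\theta_0$ and $x_k'=0$ for all $k\ge1$. Hence
$y_1=y^0$ and $y_1'=v'f_0(y^0)\ne0$ there. Let $2c>0$ and $\kappa\ne0$ be the
values of $|y_1'|$ and of $\omega(y_1)(y_1')^m$ at this point.

\emph{Step 4: choice of the constants.} Put $\Lambda=2C_0/(c|\kappa|)$. Let
$\mathcal X$ be the set of $\Lambda$-Lipschitz functions $\chi$ on $[-1,1]$ with
$\chi(0)=0$. It is convex, and compact in the uniform norm. Given $\chi$, extend
it by constants, integrate $m-1$ times from $0$, and multiply by a fixed smooth
cut-off equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. This gives a
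function $\phi_\chi$ with $\phi_\chi^{(m-1)}=\chi$ on $[-1,1]$. Its derivatives
up to order $m$ are bounded (almost everywhere) by $C_1\Lambda$, where $C_1$
depends only on $m$. Fix $L\ge2$ such that
\[
\frac{2C_0C_1}{c|\kappa|}\sum_{k>L}\lambda^k\le\frac14.
\]

By Step~3 there is a small closed ball $\mathcal B$ centred at $\tau=0$ on
which, for $\nu=\nu^*$, $\psi=0$ and $T=T_0$,
\begin{equation}\label{eq:open}
\begin{gathered}
\tau-D^{-1}\mathcal JG\in\operatorname{int}\mathcal B,\qquad
y_1\in\operatorname{int}U,\qquad x_1,\dots,x_L\notin U,\\
|y_1'|>c,\qquad\bigl|\omega(y_1)(y_1')^m/\kappa-1\bigr|<1/4.
\end{gathered}
\end{equation}
By continuity and compactness, \eqref{eq:open} still holds on $\mathcal B$ for
every irrational $\rho\in(1,1+1/L)$ close enough to $1$. Fix any such $\rho$.

For this $\rho$ we also have
\begin{equation}\label{eq:separate}
y_k<y_1,\qquad2\le k\le L.
\end{equation}
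Indeed, $b_{k-1}\le B(b_k)$ gives $b_k\le b_*$ for all $k$. These inequalities
are strict, because $B$ is strictly increasing and $\nu_k=2$ infinitely often.
Thus $b_{k-1}=B(b_k)>b_k$ for $2\le k\le L$.

\emph{Step 5: a fixed point.} Let $\hat y_\tau$ be the value of $y_1(T_0)$ for
$\psi=0$. To $(\tau,\chi)\in\mathcal B\times\mathcal X$ we associate the cell
with
\[
\psi(x)=\varepsilon^m\phi_\chi\bigl((x-\hat y_\tau)/\varepsilon\bigr).
\]
Then $\|\psi\|_{C^{m-1}}=O(\varepsilon)$, $|\psi^{(m)}|\le C_1\Lambda$ and
$y_1(T_0)=\hat y_\tau+O(\varepsilon^m)$. By Step~2, we can fix $\varepsilon>0$
so small that the following hold for all $(\tau,\chi)$.
\begin{itemize}
\item The equation $y_1(T(\xi))=\hat y_\tau+\varepsilon\xi$, $|\xi|\le1$,
parametrizes an interval $K$ of length $O(\varepsilon)$ with $T_0$ in its
interior.
\item The conditions~\eqref{eq:open} hold for $T\in K$.
\item For $T\in K$, the points $x_1,\dots,x_L$ and $y_2,\dots,y_L$ lie outside
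the support of $\psi$. This uses~\eqref{eq:separate} and the compactness of
$\mathcal B$.
\end{itemize}
Define a continuous map $(\tau,\chi)\mapsto(\tilde\tau,\tilde\chi)$ by
\[
\tilde\tau=\tau-D^{-1}\mathcal JG,\qquad
\tilde\chi(\xi)=\chi(\xi)-
\frac{G^{(m)}(T(\xi))-G^{(m)}(T(0))}{\kappa\,\varepsilon}.
\]
We know that $\tilde\tau\in\mathcal B$ and $\tilde\chi(0)=0$. Suppose that
$\chi$ is smooth and constant near $\pm1$, so that $\psi$ is smooth. Since
$\mathrm{d}T/\mathrm{d}\xi=\varepsilon/y_1'$ and $\psi^{(m)}(y_1)=\chi'(\xi)$,
estimate~\eqref{eq:top} yields
\[
|\tilde\chi'|\le\frac{\Lambda}{4}+\frac{C_0}{c|\kappa|}
\Bigl(1+2C_1\Lambda\sum_{k>L}\lambda^k\Bigr)\le\Lambda.
\]
Such $\chi$ are dense in $\mathcal X$, so the map sends
$\mathcal B\times\mathcal X$ into itself. By Schauder's theorem it has a fixed
point. For the corresponding cell, $G^{(m)}$ is constant on $K$ and
$\mathcal JG=0$. Hence $G=0$ on $K$, and Step~1 concludes the proof.
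\end{proof}

\begin{corol}\label{cor:equiv}
For a protocol whose pause is not constant on any interval, the following are
equivalent:
\begin{enumerate}[i)]
\item it is admissible at every period;
\item the firing-number of every cell is non-decreasing;
\item the firing-number of every cell is rational at almost every period;
\item the firing-number of every cell is rational on a dense set of periods.
\end{enumerate}
The equivalence of i) and ii) needs no assumption on the pause.
\end{corol}
\begin{proof}
By Proposition~\ref{prop:staircase}, i) implies the other statements. If i)
fails, then ii) fails by Proposition~\ref{prop:reversal}. Moreover,
\eqref{eq:adm} then fails on an open interval, which contains a point with
$v'\ne0$. Proposition~\ref{prop:plateau} at that point rules out iii) and iv).
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Power laws and amplitude correction}
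A protocol with $\Delta$ proportional to $T^\beta$ has constant exponent. For
$0\le\beta\le1$, solving~\eqref{eq:adm} for $d$ shows that it is admissible
exactly when
\[
d\le\left(\frac{1+\sqrt{2\beta}}{\sqrt2+\sqrt\beta}\right)^2.
\]
The bound is $1$ for width correction, $8/9$ for $\beta=1/2$, and $1/2$ for
amplitude correction. In the last case $\Delta'=0$. So
Proposition~\ref{prop:staircase} applies on $[2\Delta,\infty)$, while
Propositions~\ref{prop:reversal} and~\ref{prop:plateau} apply at every
$T_0\in(\Delta,2\Delta)$, whatever the dose.

The existence of an optimal frequency, the other main conclusion of~\cite{GK},
also has an exact range of validity under amplitude correction. We include the
constant input $T=\Delta$, for which $\Phi$ is the identity and
Lemma~\ref{lem:basic} still holds.

\begin{proposition}\label{prop:optimum}
Fix a cell, $Q$ and $\Delta$, and let $\bar f=\theta^{-1}\int_0^\theta f$. Then
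$r(T)\to Q/\theta$ as $T\to\infty$. If $\bx+\Delta\bar f>0$, then $r$ attains
its supremum on $[\Delta,\infty)$. Otherwise $r(T)<Q/\theta$ for all $T$, and no
period is optimal.
\end{proposition}
\begin{proof}
We have $r=0$ if $A\le Q_c$, so let $A>Q_c$. Then $r=\eta Q/(A\Delta)$ and
\[
\Delta-\delta\le F(s)-s\le\Delta+\bs\le\Delta+\bx/A.
\]
Since $\theta/\delta=A+\bar f+o(1)$ as $A\to\infty$, the limit follows. Jensen's
inequality gives $\theta/\delta\le A+\bar f$, and hence
\[
r\le\frac Q\theta\Bigl(1+\frac{\bar f}{A}\Bigr)
\Bigl(1+\frac{\bx}{A\Delta}\Bigr).
\]
This is less than $Q/\theta$ if $\bx+\Delta\bar f\le0$.

The function $(\Delta+\Phi(0))/\delta$ is continuous and tends to infinity. It
is therefore an integer along a sequence $T\to\infty$, and there it equals
$\eta$. As $A\Phi(0)\to\bx$, along this sequence
\[
r=\frac Q\theta\Bigl(1+\frac{\bx+\Delta\bar f+o(1)}{A\Delta}\Bigr).
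\]
If $\bx+\Delta\bar f>0$, then $r$ exceeds its limit somewhere. Being upper
semicontinuous, it has a maximum.
\end{proof}

\subsection{The linear cell}
Reversal already occurs for the cell simulated in~\cite{GK}, namely
$f(x)=0.2-0.5x$ with $\theta=1$. Here $\mu=2$ on $[-0.2,0.3]$, and
\[
\Gamma=\Delta-2\ln\frac{(A+0.2)(A-0.3e^{-v/2})}{(A-0.3)^2}.
\]
Take amplitude correction with $Q=0.32$ and $\Delta=7$. As $T\downarrow7$ we
have $1+\Gamma/\delta\to7/(2\ln26)>1.07$. At $T=7.35$ we have $A=0.336$ and
$\Gamma<-0.09$. By~\eqref{eq:edge}, the firing-number falls from above $1.07$ to
at most $1$, although each pulse now delivers about $5\%$ more.

For the same cell $\bx=0.4$ and $\bar f=-0.05$. So an optimal period exists
under amplitude correction if and only if $\Delta<8$, for any dose. The
simulations in~\cite[\S4.3]{GK} use $\Delta=3$.

\section{Conclusions}
For cells satisfying H.1--H.2, the monotone staircase of~\cite{GK} extends to
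exactly those dose-conserving protocols which satisfy~\eqref{eq:adm}. Width
correction lies on the upper boundary of this class. Amplitude correction lies
on its lower boundary up to duty cycle $1/2$, and outside it beyond that value.
A single bifurcation, the border collision at which the orbit with one spike per
period disappears, decides whether a protocol is monotone for all cells and all
resonances.

Outside the admissible class, and provided the pause varies, even the density of
locking fails for suitable cells. These cells are specially constructed and have
arbitrarily high but finite smoothness. We do not know whether a step of
irrational height can occur for a $C^\infty$ or analytic cell under amplitude
correction.

\end{document}
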